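\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Replaying the Game on the Output of a Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-local game with $d\geq 2$ question pairs defines a multiple access channel that is noiseless exactly when its two senders win. Leditzky, Alhejji, Levin and Smith showed that if the senders' resources do not allow a perfect strategy, then their sum rate is bounded away from $\log d$. We give a short proof, in which the channel output is handed back to the players as a new question pair. If $\omega$ is the optimal winning probability on uniform questions, we find that the sum rate is at most $\log d-(1-\omega)/6$. This holds for classical, quantum and no-signaling resources, even when the transmitted questions depend on measurement outcomes. As in the original theorem, assisted rates refer to senders who use a fresh copy of their resource for each channel use. Without assistance, the same proof bounds the sum capacity by $\log(\omega d+(1-\omega)\sqrt d)$.
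\end{abstract}

\section{Introduction}

In a multiple access channel (MAC), two senders with independent messages share one receiver. The rates available to classical senders were determined by Ahlswede \cite{Ahl} and Liao \cite{Liao}. Leditzky, Alhejji, Levin and Smith \cite{LALS} used MACs built from non-local games to show that entanglement between the senders can raise these rates, that no finite amount of it may suffice, and that the unassisted capacity region is NP-hard to compute. All of this rests on one converse theorem: senders who cannot always win the game cannot approach the ideal sum rate.

Three arguments for this converse are known to us. The original one \cite[Prop.~3]{LALS} separates several cases and reaches a contradiction through the data-processing inequality, with a gap defined by a transcendental equation. Seshadri, Leditzky, Siddhu and Smith \cite{SLSS} obtain an explicit bound by solving a relaxed optimization over question distributions and strategies. They require that the shared resource leave the questions unchanged, which is more restrictive than the model of \cite{LALS}. The shortest argument, due to Yun et al.\ \cite[Thm.~2]{Yun} and extended to other channels in \cite{Nam}, inspects the case of equality in the trivial upper bound. It treats only classical senders and gives no estimate of the gap, so it does not yield the results on entanglement dimension or NP-hardness.

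In this work, we prove the converse for the whole coding model of \cite{LALS} from a union bound, an elementary entropy estimate, and Jensen's inequality. No optimization problem has to be solved, and the only coding theorem used is that of Ahlswede and Liao. The resulting gap is linear in the optimal losing probability. This improves the numerical bounds in the three applications above, and the original implicit bound follows from the same inequalities.

\section{Results}

\subsection{Losing the Game Costs Rate}

Let $G=(\cX_1,\cX_2,\cY_1,\cY_2,W)$ be a non-local game with question pairs $x\in\cX=\cX_1\times\cX_2$, answer pairs $y\in\cY=\cY_1\times\cY_2$, and winning condition $W\subset\cX\times\cY$. We write $d=|\cX|$ and take $\log$ to base $2$. In the MAC $N_G$, sender $i$ submits $(x_i,y_i)$, and the receiver obtains $z\in\cX$ with probability
\begin{align}
N_G(z|x,y)=\begin{cases}\delta_{zx}&\text{if }(x,y)\in W,\\ 1/d&\text{otherwise.}\end{cases}
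\label{eq:mac}
\end{align}
This is the channel of \cite{LALS}, where it is traced to Quek and Shor \cite{QS} and to work of N\"otzel and Winter (see \cite{Noe}).

Our argument is easiest to see without assistance. The input $(X,Y)$ then consists of independent questions answered by a classical strategy. Let $\ell(x)$ be the probability that this strategy loses on $x$, and let $p=\Ex\,\ell(X)$. Now let the players play again, with the output $Z$ as their question pair. Since $Z=X$ unless they lost the first time, $\Ex\,\ell(Z)\leq 2p$. Each loss produces $\log d$ bits of noise, so Jensen's inequality gives
\begin{align*}
I(XY;Z)=H(Z)-p\log d\;\leq\;\Ex\log\frac{d^{-\ell(Z)/2}}{P_Z(Z)}\;\leq\;\log\sum_{z\in\cX}d^{-\ell(z)/2}.
\end{align*}
The question distribution has disappeared from the right-hand side, and every question pair on which the strategy can lose pulls the sum below $d$.

Assisted senders produce their channel inputs with an \emph{encoder}, for example by measuring a fresh copy of an entangled state for each channel use. We call the encoder \emph{direct} if each sender's question is fixed by her own input to it, so that the resource affects only the answers. Appendix~\ref{sec:prelim} gives the definitions, and Appendix~\ref{sec:proof} gives the complete proof of the following form of \cite[Thm.~1]{LALS}.

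\begin{thm}\label{thm:main}
Let $G$ be a non-local game with $d\geq2$ question pairs, and let $\omega$ be its optimal winning probability on uniform questions using a resource $\cR$. Every rate pair achievable over $N_G$ with an encoder from $\cR$ satisfies
\begin{align}
R_1+R_2\leq\log d-\frac{1-\omega}{6}.\label{eq:general}
\end{align}
If the encoder is direct, and in particular if the senders are unassisted, then
\begin{align}
R_1+R_2\leq\log\bigl(\omega d+(1-\omega)\sqrt d\,\bigr).\label{eq:direct}
\end{align}
\end{thm}

The strategies for $G$ form a compact set if the resource is classical, entanglement of a fixed local dimension, or all no-signaling correlations. In each case the absence of a perfect strategy means that $\omega<1$, and the sum rate is then bounded away from $\log|\cX_1|+\log|\cX_2|$.

As an example, the magic square game has $d=9$, classical value $8/9$, and a perfect quantum strategy \cite{BBT}. Entangled senders thus reach $\log 9\approx3.170$, whereas \eqref{eq:direct} limits unassisted senders to $\log(25/3)<3.059$. The bounds in \cite{LALS} and \cite{SLSS} are $3.13694$ and $3.02$, respectively. Other weights in Jensen's inequality lower ours to $3.00001$ (Remark~\ref{rem:weights}).

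\subsection{How Close Can Bounded Entanglement Get?}

Slofstra and Vidick \cite{SV} constructed a game that can be won with probability arbitrarily close to $1$, but for which strategies of local dimension $k$ have $1-\omega\geq C/k^6$ with a constant $C>0$. By \eqref{eq:general}, encoders of local dimension $k$ miss the ideal sum rate of its MAC by at least $C/(6k^6)$. The gap derived in \cite{LALS} is of order $k^{-13}$.

For any game, applying Theorem~\ref{thm:main} to each $k$ shows that a finite-dimensional encoder attains the ideal rate pair only if there is a perfect finite-dimensional strategy. This is the implication used in \cite{LALS} to carry Slofstra's undecidability theorem \cite{Slo} over to MACs.

\subsection{Hardness at Inverse-Linear Precision}

Consider formulas with $n$ variables and $m$ clauses, in which each clause has three literals and each variable occurs in five clauses. For some $c<1$, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $cm$ clauses \cite{Feige}. The reduction in \cite{LALS} uses the game of \cite{Has}: Alice must satisfy a given clause, Bob must assign a given variable, and their answers must agree. They win automatically if the variable does not occur in the clause.

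A satisfiable formula gives sum capacity $\log(mn)$. In the other case, a deterministic strategy loses on at least one question pair for each clause violated by Bob's assignment, so $1-\omega\geq(1-c)/n$. By \eqref{eq:general}, it is NP-hard to decide whether the unassisted sum capacity equals $\log(mn)$ or is at most $\log(mn)-(1-c)/(6n)$. The corresponding gap in \cite{LALS} is of order $n^{-3}$.

\section{Discussion}

A sum rate near $\log d$ forces the channel output to be nearly uniform. The original proof transfers this property to the input questions, and then compares their distribution with the uniform one. Testing the strategy on the output makes the transfer unnecessary. It also avoids the binary entropy term that the transfer introduces, and one application of Jensen's inequality then gives a linear gap.

Without assistance, Theorem~\ref{thm:main} bounds the true sum capacity. With assistance it concerns the same achievable region as \cite{LALS}. We make no claim about joint measurements across many channel uses, which are studied in \cite{PDB}, or about resources shared with the receiver, for which see \cite{YJ}. It would be interesting to find an equally short argument for the former.

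\appendix

\section{Preliminaries}\label{sec:prelim}

\subsection{Resources and Strategies}

All alphabets are finite. A \emph{correlation} is a conditional distribution $P(o_1,o_2|u_1,u_2)$ that is no-signaling, meaning that the marginal of $o_i$ depends only on $u_i$. A \emph{resource} $\cR$ is a class of correlations closed under local processing: each party may compute her input to $P$ from a new input using private randomness, and may apply a function to her output.

Product correlations (no assistance), shared randomness, and the class of all no-signaling correlations are resources. So is the class of correlations $\langle\psi|L^{(u_1)}_{o_1}\otimes M^{(u_2)}_{o_2}|\psi\rangle$ given by states $\psi\in\mathbb{C}^k\otimes\mathbb{C}^k$ and local POVMs, since mixing POVMs and processing their outcomes again gives POVMs on $\mathbb{C}^k$.

A \emph{strategy} for $G$ is a correlation in $\cR$ with inputs $x_i\in\cX_i$ and outputs $y_i\in\cY_i$. The value $\omega$ is the supremum of the winning probabilities of strategies when $x$ is uniform on $\cX$. As in \cite{LALS}, a game with a promise is first made promise-free by counting all question pairs outside the promise as wins.

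\subsection{Encoders and Achievable Rates}

An \emph{encoder} is a correlation $E\in\cR$ with arbitrary inputs $u_i$ and outputs $(x_i,y_i)\in\cX_i\times\cY_i$. It is \emph{direct} if $x_i$ is a function of $u_i$ for $i=1,2$. Unassisted senders use the identity encoder $u_i=(x_i,y_i)$, which is direct. The entanglement-assisted encoders of \cite[App.~A.3]{LALS} are included, with their post-processing absorbed into the POVMs.

A rate pair is \emph{achievable with $E$} if it lies in the capacity region of the MAC $N_G\circ E$. By the theorem of Ahlswede and Liao \cite{Ahl,Liao}, every such pair satisfies
\begin{align}
R_1+R_2\leq\max I(U;Z),\label{eq:AL}
\end{align}
where the maximum is over inputs $U=(U_1,U_2)$ with $U_1$ and $U_2$ independent, and $Z$ is the output.

\section{Replaying a Non-local Game}\label{sec:proof}

We first record the Jensen step. It is an instance of the Gibbs variational inequality, or equivalently of the log sum inequality \cite[Ch.~2]{CT}.

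\begin{prop}\label{prop:jensen}
Let $\ell(x)$ be the probability that a given strategy loses on $x\in\cX$. For every random variable $Z$ on $\cX$ and every $\theta\in(0,1]$,
\begin{align}
H(Z)+\Ex\,\ell(Z)\,\log\theta\leq\log d+\log\bigl(1-(1-\theta)(1-\omega)\bigr).\label{eq:jensen}
\end{align}
\end{prop}

\begin{proof}
The left-hand side equals $\Ex\log\bigl(\theta^{\ell(Z)}/P_Z(Z)\bigr)$, which is at most $\log\sum_z\theta^{\ell(z)}$ by Jensen's inequality. Now use $\theta^t\leq1-(1-\theta)t$ for $t\in[0,1]$, and $\sum_z\ell(z)\geq d(1-\omega)$.
\end{proof}

To apply this, we need to read a strategy off an encoder. For a direct encoder one conditions on the questions, as in \cite{LALS,SLSS}. In general this does not give a valid strategy: with shared randomness alone, the senders can submit a uniformly random winning tuple of the magic square game. We therefore condition on the question that each sender is \emph{most likely} to submit. Sampling private data conditioned on one's question is a familiar device from parallel repetition \cite{Raz}.

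\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U_1,U_2$ be independent inputs to the encoder, $(X,Y)$ its output, and $Z$ the channel output. Let $V_i$ be the most likely value of $X_i$ given $U_i$, with ties broken by a fixed rule, and put $V=(V_1,V_2)$. Say that the senders \emph{miss} $z\in\cX$ if $X\neq z$ or $(X,Y)\notin W$, and let $p$ be the probability that they miss $V$. If they do not miss $V$, then $(V,Y)\in W$ and $Z=V$.

\emph{Replaying the game.} On question $v_i$, let player $i$ sample $U_i$ conditioned on $V_i=v_i$ (arbitrarily if this event has probability zero), run the encoder, and answer $Y_i$. Let $\ell(v)$ be the probability that this strategy loses on $v$. Since $V_i$ is a function of $U_i$, the inputs $U_1,U_2$ remain independent given $V$, so $\Ex\,\ell(V)=\Pr[(V,Y)\notin W]\leq p$. Hence
\begin{align}
\Ex\,\ell(Z)\leq\Ex\,\ell(V)+\Pr[Z\neq V]\leq2p.\label{eq:replay}
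\end{align}

\emph{The cost of a miss.} For a direct encoder we have $X=V$, so $p$ is the probability of losing. The output is deterministic after a win and uniform after a loss, which gives, as in \cite[Prop.~2]{LALS},
\begin{align}
H(Z|U)\geq H(Z|UXY)=p\log d.\label{eq:cost-direct}
\end{align}
For a general encoder, condition on $U=u$. This fixes $V=v$; let $p_u$ be the conditional probability of missing $v$. Any $z\neq v$ is missed with probability at least $1/2$, because $z_i\neq v_i$ for some $i$, and by no-signaling $v_i$ is still a most likely value of $X_i$. Thus every $z$ is missed with probability at least $p_u/2$. When $z$ is missed, it is output with probability at most $1/d\leq1/2$. Therefore $\Pr[Z=z|U=u]\leq1-p_u/4\leq e^{-p_u/4}$ for all $z$, and averaging $-\log\Pr[Z=z|U=u]$ gives
\begin{align}
H(Z|U)\geq\frac p4\log e.\label{eq:cost-general}
\end{align}

\emph{Conclusion.} Take $\theta=d^{-1/2}$ for a direct encoder, or $\theta=e^{-1/8}$ for any encoder. In both cases $H(Z|U)\geq2p\log(1/\theta)\geq\Ex\,\ell(Z)\log(1/\theta)$, so Proposition~\ref{prop:jensen} yields
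\begin{align*}
I(U;Z)=H(Z)-H(Z|U)\leq\log d+\log\bigl(1-(1-\theta)(1-\omega)\bigr).
\end{align*}
By \eqref{eq:AL}, the first choice proves \eqref{eq:direct}. The second proves \eqref{eq:general}, since $\log(1-t)\leq-t\log e$ and $(1-e^{-1/8})\log e=0.169\ldots>1/6$.
\end{proof}

\section{Other Choices of Weights}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that the quantitative statement \cite[Prop.~3]{LALS} also follows from the inequalities above, and it sharpens the magic square bound.

We keep the notation of Appendix~\ref{sec:proof}, and assume throughout that the encoder is direct and that $0<\omega<1$. Put $\eta=1-\omega$ and $w=1-\ell$, so that $w(x)$ is the probability of winning given $X=x$. We write $h$ for the binary entropy and $D(\eps\|\eta)=\eps\log\frac{\eps}{\eta}+(1-\eps)\log\frac{1-\eps}{\omega}$ for the binary relative entropy.

\begin{prop}
Let $0<\delta<-\log\omega$, and let $\eps\in(0,\eta)$ solve $\delta+h(\eps)=(1-\eps)D(\eps\|\eta)$. Then
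\begin{align*}
I(U;Z)\leq\max\{(1-\eps)\log d,\ \log d-\delta\}.
\end{align*}
\end{prop}

\begin{proof}
A solution $\eps$ exists by the intermediate value theorem. If $p\geq\eps$, the claim follows from \eqref{eq:cost-direct}. Otherwise, since $Z=X$ after a win, $\Ex\,w(Z)\geq\Ex[w(X)^2]\geq(1-\eps)^2$, that is, $\Ex\,\ell(Z)\leq2\eps-\eps^2$. Proposition~\ref{prop:jensen} with $\theta=\frac{\eps\omega}{(1-\eps)\eta}<1$ now gives
\begin{align*}
\log d-H(Z)\geq\log\frac{1-\eps}{\omega}+(2\eps-\eps^2)\log\theta=(1-\eps)D(\eps\|\eta)+\eps\log\frac{\eps}{\eta}\geq\delta,
\end{align*}
where the last step uses $\eps\log(\eps/\eta)\geq-h(\eps)$. As $I(U;Z)\leq H(Z)$, this completes the proof.
\end{proof}

\begin{rem}\label{rem:weights}
Suppose that $d\geq3$, and let $\theta=(e/d)^{1/\eta}$. Scale $\ell$ down to a function $\ell'\leq\ell$ with $\sum_z\ell'(z)=\eta d$, and put $q=1-(1-\theta)\ell'$. Then $q\geq w$ and $q\geq\theta^{\ell'}$. Separating wins from losses and using $w\ln(1/w)\leq1-w$, we get
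\begin{align*}
\Ex\ln\frac1{q(Z)}=\Ex\Bigl[w(X)\ln\frac1{q(X)}\Bigr]+\frac pd\sum_z\ln\frac1{q(z)}\leq p+p\,\eta\ln\frac1\theta=p\ln d.
\end{align*}
By \eqref{eq:cost-direct} and Jensen's inequality, $I(U;Z)\leq H(Z)+\Ex\log q(Z)\leq\log\sum_zq(z)=\log(\omega d+\eta\theta d)$. For the unassisted magic square channel, this equals $\log\bigl(8+(e/9)^9\bigr)<3.00001$.
\end{rem}

\end{document}
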